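# Bootstrapping Generalization Error Without Mixing: A Sharp Square-Root Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lunde and Shalizi proved that a circular block bootstrap reproduces the law of test error minus training error for forecasts of a β-mixing series. Their proof combines limit theorems for a single stretch of data with the asymptotic independence of adjacent stretches. We ask what remains when only the single-stretch theorems hold. For nondegenerate least-squares autoregressions on bounded stationary data, the bound with nominal miss probability $\alpha$ then misses the test error with asymptotic probability at most $\alpha^{1/2+o(1)}$ as $\alpha\to0$. The exponent is sharp: for each $\varepsilon>0$, some finite-valued Bernoulli shift has limiting miss probability at least $\alpha^{1/2+\varepsilon}$ for all small $\alpha$. Any procedure that is asymptotically as narrow on finitely dependent data suffers the same loss on some such process, along a subsequence of sample sizes. Along the way, we construct a self-similar process with stationary increments that has Brownian increments between any $k$ times, and whose joint tails are, on the logarithmic scale, the heaviest this permits.

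## 1 Introduction

Suppose a forecaster fits a model to $n$ windows of a stationary series and uses it on the next $n$. How far can the test error exceed the training error? Lunde and Shalizi (2017) answer by drawing two independent block-bootstrap resamples, fitting on one and testing on the other. They prove that this consistently estimates the law of the difference $\hat\eta$, for smooth models and bounded data with $\sum_j(j+1)^2\beta(j)<\infty$.

Their proof has three probabilistic ingredients: a central limit theorem for one stretch of data (Arcones and Yu, 1994), its bootstrap counterpart (Radulović, 1996), and their own lemma that adjacent stretches are asymptotically independent. The first two hold for many processes that are not mixing, and one might hope that they imply the third. If the two normalized halves have standard normal limits $G_1,G_2$, then the central limit theorem for the whole sample makes $(G_1+G_2)/\sqrt2$ standard normal too. So the limits are at least uncorrelated, and a similar constraint holds for every other split.

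We show that independence does not follow, and we find the exact price of losing it: the nominal miss probability $\alpha$ can become $\alpha^{1/2+\varepsilon}$, but no worse than $\alpha^{1/2+o(1)}$. Here $n\to\infty$ first and then $\alpha\to0$. In our examples the bootstrap is consistent for each stretch, and any prescribed number of observations are independent.

These results concern $\hat\eta$, the target of Lunde and Shalizi's theorem. Coverage of the population risk involves only one stretch and is unaffected (Remark 1).

### 1.1 Related work

Under mixing, one obtains independence of the halves by deleting a short gap between them. Lunde (2019) develops this argument for β-mixing and τ-dependent data.

Known counterexamples break other parts of the limit theory. The pairwise and tuplewise independent sequences of Janson (1988) and Bradley and Pruss (2009) violate the central limit theorem itself. The sequence of Giraudo and Volný (2014) satisfies it and violates the invariance principle, but it is β-mixing, so its halves are asymptotically independent.

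Closest to our limit process are the weak Brownian motions of Föllmer, Wu and Yor (2000), which share all $k$-dimensional marginals with Brownian motion. A scaling limit of a stationary series must also be self-similar and have stationary increments. Self-similar processes with Brownian one-dimensional marginals appear in Hamza and Klebaner (2007) and Albin (2008). We know of no earlier example with both invariances, and no earlier determination of the worst joint tails.

It is known that finitely many Gaussian projections do not force a Gaussian law (Manjunath and Parthasarathy, 2012). Our quantitative version uses the interpolation formula of Kergin (1980) and Micchelli (1980). We also borrow Matérn's (1960) thinning of a Poisson process, and the stage-by-stage method of defeating a procedure that is familiar from Ryabko (1988).

## 2 The Bootstrap Bound

Fix $p\ge1$, and put $d=p+1$ and $Z_t=(Y_t,\dots,Y_{t+p})^T$. Let $\Gamma=\mathbb EZ_1Z_1^T$. Let $\hat\Gamma$ and $\tilde\Gamma$ be the averages of $Z_tZ_t^T$ over $1\le t\le n$ and over $n<t\le2n$.

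The least-squares AR($p$) fit is the vector $\hat w=(-\hat\theta,1)$ minimizing $w^T\hat\Gamma w$ among vectors with last coordinate 1. Define $w_0$ from $\Gamma$ in the same way. The training error, the test error and their difference are

$$\hat R=\hat w^T\hat\Gamma\hat w,\qquad \tilde R=\hat w^T\tilde\Gamma\hat w,\qquad\hat\eta=\tilde R-\hat R .$$

The circular block bootstrap places $Z_1,\dots,Z_n$ on a circle and joins independent, uniformly chosen arcs of length $\ell$, truncating at $n$ terms. Two independent resamples give matrices $\Gamma^*$ and $\Gamma^{**}$. With $w^*$ fitted to $\Gamma^*$, put $\eta^*=w^{*T}(\Gamma^{**}-\Gamma^*)w^*$, and let $\eta^*_{1-\alpha}$ be its conditional $(1-\alpha)$-quantile.

Algorithm 1 of Lunde and Shalizi reports $\hat R+\eta^*_{1-\alpha}$. It misses the test error with probability

$$M_n(\alpha)=P(\hat\eta>\eta^*_{1-\alpha}).$$

## 3 Main Results

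### 3.1 Preliminaries

Write $\bar\Phi$ for the standard normal upper tail, and define $z_\alpha$ by $\bar\Phi(z_\alpha)=\alpha$. We replace mixing by two conditions on a single stretch.

- **C1.** $Y$ is bounded and strictly stationary, $\Gamma$ is positive definite, and $\sqrt n(\hat\Gamma-\Gamma)\rightsquigarrow\mathbb G$, a centered Gaussian matrix with $\sigma^2=\operatorname{Var}(w_0^T\mathbb Gw_0)>0$.
- **C2.** Conditionally on the data, $\sqrt n(\Gamma^*-\hat\Gamma)\rightsquigarrow\mathbb G$ in probability.

A *Bernoulli shift* is a process $Y_t=F((\omega_{t+j})_{j\in\mathbb Z})$ with $\omega_t$ IID. It is stationary and ergodic. A process is *finitely dependent* if its past and future are independent across some fixed gap.

**Theorem 3.1.** Fix $p\ge1$.

(a) Under C1 and C2, for every $\alpha\in(0,1)$,
$$\limsup_{n}M_n(\alpha)\le2\bar\Phi(z_\alpha/\sqrt2).$$
The right side is $\alpha^{1/2+o(1)}$ as $\alpha\to0$. If $Y$ is also strongly mixing, at any rate, then $M_n(\alpha)\to\alpha$.

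(b) For every $\varepsilon>0$ and $r\in\mathbb N$ there is a finite-valued Bernoulli shift $Y$ with the following properties, whenever $\ell\to\infty$ and $\ell/n\to0$.

1. Any $r$ observations are independent.
2. The empirical process of $Z_1,\dots,Z_n$ has the same Gaussian limit as when $Y$ is IID with the same marginal. The bootstrap estimates this limit consistently, and C1 and C2 hold.
3. The training and test empirical processes converge jointly to a dependent pair, and $\sqrt n\hat\eta$ has a non-Gaussian limit.
4. The limit $M(\alpha)=\lim_nM_n(\alpha)$ exists. It differs from $\alpha$ outside a discrete subset of $(0,1)$, and $M(\alpha)\ge\alpha^{1/2+\varepsilon}$ for all sufficiently small $\alpha$.

Part (a) is elementary, and the content of the theorem is that it cannot be improved. The next result shows that changing the procedure does not help.

**Theorem 3.2.** For every $p\ge1$ and $\varepsilon>0$ there is $c_0$ such that the following holds for all $c\ge c_0$. Let $U_n$ be any statistic of $Z_1,\dots,Z_n$, possibly randomized. Suppose that
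$$P(U_n>\hat R+c\sigma/\sqrt n)\to0\tag{1}$$
for every finite-valued, finitely dependent process satisfying C1. Then some finite-valued Bernoulli shift satisfies C1, satisfies C2 whenever $\ell\to\infty$ and $\ell/n\to0$, and has
$$\limsup_nP(\tilde R>U_n)\ge e^{-(1+\varepsilon)c^2/8}.$$

A procedure asymptotically as narrow as the bootstrap satisfies (1) with $c=\sqrt2z_\alpha+1$. The lower bound is then $\alpha^{(1+\varepsilon)/2+o(1)}$.

Both theorems rest on a statement about limit processes.

**Definition.** A process $(X_s)_{s\ge0}$ with $X_0=0$ is *Brownian to order $k$* if, for any $s_1<\dots<s_k$, the increments $X_{s_{j+1}}-X_{s_j}$ are independent $N(0,s_{j+1}-s_j)$ variables.

Order 2 is what a central limit theorem for every stretch guarantees. For $0=t_0<\dots<t_K$, write $\mathbf X=(X_{t_1},\dots,X_{t_K})$. For $y\in\mathbb R^K$, put $y_0=0$ and

$$I_k(y)=\max_{\substack{0\le i_1<\dots<i_l\le K\\ l\le k}}\ \sum_{j<l}\frac{(y_{i_{j+1}}-y_{i_j})^2}{2(t_{i_{j+1}}-t_{i_j})}.$$

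**Theorem 3.3.** Fix $k\ge2$.

(a) Every process that is Brownian to order $k$ satisfies, for Borel sets $O\subset\mathbb R^K$,
$$\limsup_{x\to\infty}x^{-2}\log P(\mathbf X\in xO)\le-\inf_OI_k.$$

(b) There is a continuous, $\frac12$-self-similar process with stationary increments, Brownian to order $k$, such that for all choices of times and all open $O$,
$$\lim_{x\to\infty}x^{-2}\log P(\mathbf X\in xO)=-\inf_OI_k.$$

For Brownian motion the rate is the sum over all consecutive times. For $k=2$ it is replaced by half the squared Hölder-$\frac12$ seminorm.

### 3.2 Proof of Theorem 3.3

We will replace some orthogonal coefficients of white noise by vectors that look Gaussian in every direction that $k$ times can probe. The first lemma supplies these vectors.

**Lemma 3.4.** Let $V_1,\dots,V_J$ be subspaces of a Euclidean space $H$, with orthogonal projections $\pi_j$, and put $\|a\|_*=\max_j|\pi_ja|$. Let $\gamma$ be the standard Gaussian density on $H$. There are a probability density $\nu\ge\gamma/2$ and a constant $C$ such that $\nu$ projects to the standard Gaussian law on every $V_j$, and
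$$\nu\{x:|x-a|\le2\}\ge\exp\{-\tfrac12\|a\|_*^2-C(1+|a|)\}\qquad\text{for all }a\in H.\tag{2}$$

*Proof.* Fix $a$ and put $a_j=\pi_ja$. Let $\phi$ be a smooth probability density supported in the unit ball. Let $\Delta_j=\{s\in[0,1]^j:\sum s_i=1\}$, with measure $ds_1\cdots ds_{j-1}$. Define

$$\kappa(x)=\sum_{j=1}^J(-1)^{j-1}\int_{\Delta_j}(\partial_{a-a_1}\cdots\partial_{a-a_{j-1}}\phi)\Big(x-\sum_{i\le j}s_ia_i\Big)\,ds .$$

For $v\in H$, put $b=\langle v,a\rangle$ and $b_i=\langle v,a_i\rangle$. Integration by parts gives

$$\int e^{\langle v,x\rangle}\kappa(x)\,dx=\int e^{\langle v,x\rangle}\phi(x)\,dx\ \cdot\ \sum_{j=1}^J\prod_{i<j}(b-b_i)\int_{\Delta_j}e^{\sum s_ib_i}\,ds .$$

By the Hermite–Genocchi formula, the last integral is the divided difference of $\exp$ at $b_1,\dots,b_j$. The sum is therefore Newton's interpolating polynomial for $\exp$ with nodes $b_1,\dots,b_J$, evaluated at $b$.

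If $v\in V_j$, then $b=b_j$ is a node, so the sum equals $e^b$. Hence $\kappa$ and $\phi(\cdot-a)$ have the same Laplace transform on each $V_j$. Being compactly supported, they have the same projection on each $V_j$, and the same total mass.

The function $\kappa$ vanishes outside the ball of radius $\|a\|_*+1$ about the origin, and $|\kappa|\le C(1+|a|)^J$. Since $\|a\|_*\le|a|$, we have $\delta|\kappa|\le\gamma$ for some $\delta\ge\exp\{-\frac12\|a\|_*^2-C'(1+|a|)\}$. Thus
$$\nu_a=\gamma-\delta\kappa+\delta\phi(\cdot-a)$$
is a probability density with the required projections. It puts mass at least $\delta$ within distance 1 of $a$.

Mix the $\nu_a$ over a lattice of covering radius at most 1, with weights proportional to $e^{-|a|}$, and average the result with $\gamma$. Since $\|\cdot\|_*$ is 1-Lipschitz, (2) follows. ∎

**The coefficients.** Fix $k\ge2$ and $r\ge1$. For $N\ge2$, let $H_N=\{v\in\mathbb R^N:\sum v_i=0\}$. Let $\mathcal V_N$ consist of those $v\in H_N$ that can be written as the sum of

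- a vector whose entries change value at most $k$ times, and
- a vector with at most $k+2r$ nonzero entries.

This is a finite union of subspaces. Let $\nu_N$ be the density that Lemma 3.4 gives for them. It has mean zero and identity covariance on $H_N$, because $\mathcal V_N$ contains every vector of $H_N$ with at most four nonzero entries.

**Their locations.** A *comb* $B=(u,m,N)$ is the interval $[u,u+Nm]$, divided into $N$ cells by the *teeth* $u,u+m,\dots,u+Nm$. Let $H_B\subset L^2(\mathbb R)$ consist of the functions that vanish off $B$, are constant on its cells and integrate to zero. Identify $H_B$ with $H_N$ through the normalized cell indicators. Write $\pi_B$ for the projection onto $H_B$.

Let $\Pi$ be a Poisson process of combs with intensity $2^{-N}m^{-2}\,du\,dm$. Its law is invariant under translations and dilations.

If $f$ is the indicator of an interval of length $s$, then $\pi_Bf=0$ unless $B$ contains an endpoint of that interval. Also $\|\pi_Bf\|^2\le\min(Nm,s^2/m)$. Hence

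$$\mathbb E\sum_{B\in\Pi}\|\pi_Bf\|^2\le\sum_N2^{-N}\int_0^\infty2Nm\min(Nm,s^2/m)\frac{dm}{m^2}<\infty.\tag{3}$$

Since $\sum_{N\ge2}(N+1)2^{-N}=2$, we also have, for any interval $I$,

$$\mathbb E\,\#\{B\in\Pi:\ m\ge m_0,\ B\text{ has a tooth in }I\}\le2|I|/m_0.\tag{4}$$

For a Borel set $\mathcal M$ of pairs $(m,N)$, consider the combs of $\Pi$ with $(m,N)\in\mathcal M$. Discard each one that contains a tooth of another such comb with larger $m$. Call the remaining set $\mathcal S(\mathcal M)$. By (4), a given comb survives with probability at least $e^{-2N}$.

Of two survivors, the one with smaller $m$ lies either inside one cell of the other or outside it. Their spaces $H_B$ are therefore orthogonal.

**The noise.** Let $W$ be white noise on $L^2(\mathbb R)$, independent of $\Pi$. Give each comb an independent mark $\zeta_B\sim\nu_N$, viewed as an element of $H_B$. For an orthogonal family $\mathcal S\subset\Pi$ determined by $\Pi$, put $\pi_{\mathcal S}=\sum_{B\in\mathcal S}\pi_B$ and

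$$W^{\mathcal S}(f)=W(f-\pi_{\mathcal S}f)+\sum_{B\in\mathcal S}\langle\zeta_B,f\rangle .$$

Given $\Pi$, the terms are independent and centered, with variances summing to $\|f\|^2$. So the series converges in $L^2$. For $\mathcal T\subset\mathcal S$,

$$\mathbb E\big[(W^{\mathcal S}(f)-W^{\mathcal T}(f))^2\mid\Pi\big]=2\sum_{B\in\mathcal S\setminus\mathcal T}\|\pi_Bf\|^2.\tag{5}$$

**Lemma 3.5.** Condition on $\Pi$. Let $f_1,f_2,\dots$ be either the indicators of the intervals between $k$ given times, or multiples of the indicators of $r$ intervals, each no longer than any cell of a comb in $\mathcal S$. Then the joint law of the variables $W^{\mathcal T}(f_i)$, for $\mathcal T\subset\mathcal S$, is unchanged if all marks are replaced by standard Gaussian vectors. In particular, $(W^{\mathcal S}(f_i))_i$ has the law of $(W(f_i))_i$.

*Proof.* Let $f$ be a linear combination of the $f_i$. In the first case, its values at the left ends of the cells of $B$ change at most $k$ times, and they differ from its cell averages in at most $k$ cells. In the second case, at most $2r$ cell averages are nonzero.

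Subtracting the mean shows that $\pi_Bf\in\mathcal V_N$ in both cases. Thus $\langle\zeta_B,f\rangle\sim N(0,\|\pi_Bf\|^2)$. The Cramér–Wold device and the independence of the marks finish the proof. ∎

Define $X_s^{\mathcal M}=W^{\mathcal S(\mathcal M)}(1_{(0,s]})$. By Lemma 3.5, this process is Brownian to order $k$. A single comb is enough to make its joint tails heavy.

**Lemma 3.6.** Let $O\subset\mathbb R^K$ be open, $y\in O$ and $\varepsilon>0$. There is an integer $T$ such that, with $\mathcal M^\circ=[\frac1{2T},\frac1T]\times\{8T^2\}$, every $\mathcal M\supset\mathcal M^\circ$ satisfies
$$\liminf_{x\to\infty}x^{-2}\log P(\mathbf X^{\mathcal M}\in xO)\ge-I_k(y)-\varepsilon.$$

*Proof.* Let $h$ interpolate the points $(t_i,y_i)$ linearly and be constant outside $[0,t_K]$. Put $f=h'$.

*Step 1: if $v\in L^2$ is a step function with at most $k$ jumps and $\|v\|\le1$, then $\langle f,v\rangle^2\le2I_k(y)$.*

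Let the jumps be among $s_1\le\dots\le s_k$. Cauchy–Schwarz gives
$$\langle f,v\rangle^2\le\sum_j\frac{(h(s_{j+1})-h(s_j))^2}{s_{j+1}-s_j},$$
where $0/0=0$. Moving each $s_j$ to the nearest point of $[0,t_K]$ does not decrease the sum. On the polytope where the $s_j$ are ordered and each lies in a specified interval $[t_i,t_{i+1}]$, the sum is convex. Its maximum is therefore at a vertex, where every $s_j$ is one of the $t_i$.

*Step 2: for each $\delta>0$ and all large $T$, every comb covering $[-T,T]$ with $m\le1/T$ satisfies*
$$\|\pi_Bf-f\|\le\delta,\qquad\|\pi_Bf\|_*\le\sqrt{2I_k(y)}+\delta.\tag{6}$$

The cell averages of $f$ converge to $f$, and subtracting their mean changes them in norm by at most $|\int f|/\sqrt{2T}$. This gives the first bound.

Suppose the second fails along a sequence $T\to\infty$. Then there are unit vectors $v_T\in\mathcal V_N$, viewed as functions on the offending combs, with $\langle f,v_T\rangle>\sqrt{2I_k(y)}+\delta$. Pass to a subsequence along which $v_T\to v$ weakly and the at most $k$ change points converge in $[-\infty,\infty]$.

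On a compact interval $I$ avoiding these limits, $v_T$ eventually equals a constant $c_T$ outside a set of measure at most $(k+2r)/T$. The $c_T$ are bounded because $\|v_T\|=1$. Cauchy–Schwarz then gives $\int_I|v_T-c_T|\to0$, so $v$ is constant on $I$. Thus $v$ has at most $k$ jumps and $\|v\|\le1$, contradicting Step 1.

*Step 3.* Take $\delta$ small and $T$ as in Step 2. With positive probability, $\mathcal S(\mathcal M)$ contains a comb $B$ with $(m,N)\in\mathcal M^\circ$ and $u\in[-2T,-T]$, since the expected number of such combs is positive. This comb covers $[-T,T]$. Condition on such a $\Pi$.

By (2) and (6), the event $\|\zeta_B-x\pi_Bf\|\le2$ has probability at least
$$\exp\Big\{-\tfrac12x^2\big(\sqrt{2I_k(y)}+\delta\big)^2-C_T(1+x\|f\|)\Big\}.$$
On this event, $|\langle\zeta_B,1_{(0,t_i]}\rangle-xy_i|\le(\delta x+2)\sqrt{t_K}$ for each $i$.

The rest of $\mathbf X^{\mathcal M}$ is independent of $\zeta_B$ and has expected squared norm at most $Kt_K$. So its norm is at most $\sqrt{2Kt_K}$ with probability at least $1/2$. For small $\delta$ and large $x$, the two events together imply $\mathbf X^{\mathcal M}\in xO$. ∎

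*Proof of Theorem 3.3.* For (a), $2I_k(\mathbf X)$ is a maximum of finitely many chi-squared variables, and $\mathbf X\in xO$ implies $I_k(\mathbf X)\ge x^2\inf_OI_k$.

For (b), let $X=X^{\mathcal M}$ with $\mathcal M$ the set of all pairs. The construction commutes with translations and with the unitary dilations of $L^2$. So $X$ has stationary increments and is $\frac12$-self-similar. Its increments are Gaussian, so Kolmogorov's criterion gives a continuous version. Lemma 3.6 supplies the lower bound matching (a). ∎

### 3.3 From the noise to a time series

From now on take $r\ge4d$. For a set $\mathcal M$ on which $m\ge1$, define
$$\xi_t=\xi_t^{\mathcal M}=W^{\mathcal S(\mathcal M)}(1_{(t-1,t]}).$$
By Lemma 3.5, any $r$ of these variables are IID $N(0,1)$, and $\xi_1+\dots+\xi_n$ is exactly $N(0,n)$.

The sequence is a Bernoulli shift: let $\omega_t$ record the white noise on $(t-1,t]$ and the marked combs with $u\in(t-1,t]$. If $m$ and $N$ are bounded on $\mathcal M$, the sequence is finitely dependent, since a comb's survival depends only on the combs meeting it.

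Let $g:\mathbb R^d\to\mathbb R$ be centered and square integrable under the Gaussian law. Put $g_t=g(\xi_t,\dots,\xi_{t+d-1})$ and $c(g)=\sum_{i\le d}\mathbb E[g_1\xi_i]$. Let $\sigma^2(g)$ be the long-run variance of $g_t$ when $\xi$ is IID. Then

$$g(x)=c(g)x_1+\tilde g(x),\qquad c(\tilde g)=0,\qquad\sigma^2(\tilde g)=\sigma^2(g)-c(g)^2.\tag{7}$$

The next lemma says that, in the limit, the combs affect only the linear term.

**Lemma 3.7.** Let $\mathcal M=\mathcal M_n$ depend arbitrarily on $n$, with $m\ge1$ throughout. Let $A_n$ be a finite vector of sums $n^{-1/2}\sum_{1\le t\le ns}g_t$ with $c(g)=0$. Let $L_n$ be a finite vector of sums $n^{-1/2}\sum_{1\le t\le ns}\xi_t$. If $A$ is the Gaussian limit of $A_n$ in the IID case, then for all $a,b$,
$$\mathbb Ee^{i\langle a,A_n\rangle+i\langle b,L_n\rangle}-\mathbb Ee^{i\langle a,A\rangle}\,\mathbb Ee^{i\langle b,L_n\rangle}\to0 .$$

*Proof.* By $2d$-wise independence, a coordinate of $A_n$ has variance at most $2ds\,\mathbb Eg_1^2$. Approximating $g$ in $L^2$ and applying (7) to the approximation, we may assume that $g$ is smooth with bounded gradient.

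*Step 1: rescaling.* Put $e_t=\sqrt n\,1_{((t-1)/n,t/n]}$ and $\mathcal S_n=\mathcal S(\mathcal M_n/n)$, where the division acts on $m$. By dilation invariance, we may take $\xi_t=W^{\mathcal S_n}(e_t)$, using the same $\Pi$, $W$ and marks for all $n$.

For a constant $\Lambda$, let $\mathcal T_n$ consist of the combs in $\mathcal S_n$ with $nm\le\Lambda$ and $N\le\Lambda$. Put $\xi'_t=W^{\mathcal T_n}(e_t)$, and define $A_n'$ from $\xi'$.

*Step 2: $A_n'$ approximates $A_n$.* Let $F(x)=\sum_{1\le t\le ns}g(x_t,\dots,x_{t+d-1})$. Each term in the expansion of $\mathbb E[(F(\xi)-F(\xi'))^2\mid\Pi]$ involves at most $2d$ time indices. By Lemma 3.5, we may compute this quantity with Gaussian marks.

With such marks, $\xi$ and $\xi'$ are each IID standard normal. They have the forms $V+D$ and $V+D'$, where $V,D,D'$ are independent Gaussian vectors and $D,D'$ have covariance
$$Q_{tt'}=\langle\pi_{\mathcal S_n\setminus\mathcal T_n}e_t,e_{t'}\rangle,\qquad0\preceq Q\preceq I.$$
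The Gaussian Poincaré inequality, applied given $V$, bounds the mean squared difference by $2\mathbb E[\nabla F^TQ\nabla F\mid\Pi]$.

The covariance matrix of $\nabla F$ is banded with bounded entries, so its operator norm is bounded. Gaussian integration by parts gives $\mathbb E\partial_tF=c(g)=0$, except at $2d$ or fewer boundary indices. The bound is therefore at most $C(\operatorname{tr}Q+1)$. By invariance and (3),
$$\mathbb EQ_{tt}\le\mathbb E\sum_{B\in\Pi:\ \max(m,N)>\Lambda}\|\pi_B1_{(0,1]}\|^2\longrightarrow0\qquad(\Lambda\to\infty).$$
Hence $\lim_{\Lambda\to\infty}\limsup_n\mathbb E|A_n-A_n'|^2=0$.

*Step 3: the limit of $A_n'$.* Fix $\Lambda$ and condition on $\Pi$. The row $(\xi_t')$ is finitely dependent, with a range not depending on $n$. Any $r$ of its terms are IID normal.

A normalized sum of $O(n)$ centered variables with a fixed dependence range, bounded fourth moments and convergent variance is asymptotically normal (Berk, 1973). So $A_n'$ and any finite set of sums $n^{-1/2}\sum_{ns<t\le ns'}\xi'_t$ have the same joint limit as in the IID case. Since $c(g)=0$, the two families are independent in that limit.

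For rational $s<s'$, (3) and (5) show that the latter sums converge in $L^2$ to $W(1_{(s,s']})$. Any fixed finite set of marks is eventually independent of $(W,\xi')$. Consequently

$$\mathbb E[e^{i\langle a,A_n'\rangle+iV}\mid\Pi]\to\mathbb Ee^{i\langle a,A\rangle}\,\mathbb E[e^{iV}\mid\Pi]\tag{8}$$

whenever $V$ is a finite linear combination of these white-noise increments and coordinates of marks. By approximation, (8) holds on their closed linear span.

The coordinates of $L_n$ are $W^{\mathcal S_n}(1_{(0,s]})+o(1)$ in $L^2$. By (3) and (5), replacing $\mathcal S_n$ by $\mathcal S_n\cap\Pi_0$, for a large finite $\Pi_0\subset\Pi$, causes an arbitrarily small error, uniformly in $n$. The set $\mathcal S_n\cap\Pi_0$ takes finitely many values, and (8) applies to each.

This proves the assertion for $A_n'$ given $\Pi$. Integrate over $\Pi$ and let $\Lambda\to\infty$. ∎

**Lemma 3.8.** Let $g$ be bounded and centered. Let $\bar g$ be the mean of $g_1,\dots,g_n$, and $\bar g^*$ its circular block bootstrap version. For every $\mathcal M$ as above, $\sqrt n\bar g\rightsquigarrow N(0,\sigma^2(g))$. If $\ell\to\infty$ and $\ell/n\to0$, then $\sqrt n(\bar g^*-\bar g)$ has the same conditional limit, in probability.

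*Proof.* The first claim follows from (7), Lemma 3.7 and the exact normality of $\sum_{t\le n}\xi_t$.

For the second, let $S_i$ be the sum of $g_t$ over the arc of length $\ell$ starting at $i$. If $\xi$ is IID, then $\mathbb ES_i^2=\ell\sigma^2(g)+O(1)$ and $\mathbb ES_i^4=O(\ell^2)$, and each $S_i$ is independent of all but $O(\ell)$ others. Therefore

$$\frac1{n\ell}\sum_iS_i^2\to\sigma^2(g)\ \text{ in }L^2,\qquad\mathbb E\,\ell\bar g^2=O(\ell/n),\qquad\mathbb E\frac1{n^2\ell}\sum_iS_i^4=O(\ell/n).$$

These statements involve at most $4d$ coordinates at a time, so they hold for our sequence too.

The first two give convergence of the conditional variance contributed by the complete resampled arcs. The third gives Lyapunov's condition. The final truncated arc contributes expected conditional variance $O(\ell/n)$. The conditional central limit theorem follows. ∎

### 3.4 Application to AR($p$) models

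*Proof of Theorem 3.1(a).* The fit is a continuous function of the second-moment matrix near $\Gamma$, so $\hat w\to w_0$ in probability. Define $G_{n,1}$ and $G_{n,2}$ by
$$\sigma G_{n,1}=\sqrt n\,w_0^T(\hat\Gamma-\Gamma)w_0,\qquad \sigma G_{n,2}=\sqrt n\,w_0^T(\tilde\Gamma-\Gamma)w_0.$$
By C1 and stationarity, each is asymptotically standard normal, and

$$\sqrt n\hat\eta=\sigma(G_{n,2}-G_{n,1})+o_P(1).\tag{9}$$

The two resamples are conditionally independent. So C2 gives $\sqrt n\eta^*\rightsquigarrow N(0,2\sigma^2)$ conditionally, and

$$\sqrt n\,\eta^*_{1-\alpha}\to\sqrt2\sigma z_\alpha\quad\text{in probability}.\tag{10}$$

If $G_{n,2}-G_{n,1}>x$, then $G_{n,2}>x/2$ or $-G_{n,1}>x/2$. This proves the upper bound.

Under strong mixing, delete the first $\lfloor n^{1/4}\rfloor$ test windows. This changes $G_{n,2}$ by $o(1)$ and separates it from the training data by a growing gap. The two limits are then independent, and $M_n(\alpha)\to\alpha$. ∎

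*Proof of Theorem 3.1(b).* Assume $\varepsilon<1/2$, take $k=2$, and increase $r$ to at least $4d$. Choose a step function $q$ with finitely many steps whose correlation $\rho$ with the identity, under $N(0,1)$, is positive and satisfies $1/(2\rho^2)<1/2+\varepsilon$. Necessarily $\rho<1$.

Take $b>\max|q|$. Split each step of $q$ into two intervals of equal Gaussian measure. Let $\psi=\sqrt{b+q}$ on one and $\psi=-\sqrt{b+q}$ on the other. Put
$$Y_t=\psi(\xi_t^{\mathcal M}).\tag{11}$$

For any $\mathcal M$, this is a finite-valued, centered, $r$-wise independent Bernoulli shift. Hence $\Gamma$ is a positive multiple of the identity and $w_0=(0,\dots,0,1)$. The loss at $w_0$ is $b+q(\xi_{t+p})$, so $\sigma^2=\operatorname{Var}q(\xi_1)$, and its linear coefficient in (7) is $\rho\sigma$. The empirical process of the windows is finite-dimensional. Lemma 3.8 and the Cramér–Wold device give property 2.

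Now take $\mathcal M=\{(m,N):m\ge1\}$. After the rescaling in Lemma 3.7, $\mathcal S_n$ consists of the combs used for $X$ that have $m\ge1/n$. By (3) and (5), the normalized partial sums of $\xi$ converge to $X$ in finite-dimensional distributions. Lemma 3.7 and (7) then give joint convergence of the training and test empirical processes. By (9),

$$\sqrt n\hat\eta/\sigma\rightsquigarrow\rho(X_2-2X_1)+\sqrt{2(1-\rho^2)}\,G,\tag{12}$$

where $G$ is standard normal and independent of $X$. This law has a density. By (10), $M(\alpha)$ exists and is the mass this law puts above $\sqrt2z_\alpha$.

Take $(t_1,t_2)=(1,2)$ and $O=\{y:y_2-2y_1>1\}$. Then $\inf_OI_2=1/8$, approached at $y=(-\frac12,0)$. Theorem 3.3 yields, as $\alpha\to0$,

$$M(\alpha)\ge\tfrac12P\big(X_2-2X_1>\sqrt2z_\alpha/\rho\big)=\exp\Big\{-(1+o(1))\frac{z_\alpha^2}{4\rho^2}\Big\}=\alpha^{1/(2\rho^2)+o(1)}.$$

This is the bound in property 4. The limit in (12) has mean 0 and variance 2 but a heavier tail than $N(0,2)$. So it is not Gaussian, and the two limiting empirical processes are not independent.

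Finally, (12) is a convolution with a Gaussian, so $M(\alpha)-\alpha$ is real analytic in $z_\alpha$. It is not identically zero, so its zeros are isolated. ∎

*Proof of Theorem 3.2.* Take $k=2$ and use processes of the form (11). All of them satisfy C1 and C2, with the same $\sigma$.

Choose $\rho$ close to 1. Choose $\mathcal M^\circ$ by Lemma 3.6, for the set $O$ above, a point close to $(-\frac12,0)$ and a small tolerance. Write $X^\circ=X^{\mathcal M^\circ}$. Then for all $c$ beyond some $c_0$,

$$\delta:=P\Big(\rho(X_2^\circ-2X_1^\circ)+\sqrt{2(1-\rho^2)}\,G>c\Big)\ge e^{-(1+\varepsilon)c^2/8}.$$

We choose $n_1<n_2<\cdots$ inductively, with $n_1\ge2T$ and $n_{j+1}>2n_j$. Put $\mathcal M_j=\bigcup_{i\le j}n_i\mathcal M^\circ$, where multiplication acts on $m$ and $\mathcal M_0$ is empty. Let $Y^j$ be built from $\mathcal M_j$. It is finitely dependent, so it satisfies (1).

Let $Y^{j,n}$ be built from $\mathcal M_j\cup n\mathcal M^\circ$. Call the combs from $\mathcal M_j$ *old* and the others *new*.

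*Step 1: the new combs create a heavy tail.* After rescaling by $n$, the surviving new combs are exactly those of $X^\circ$. By (3) and (5), the contribution of the old combs to the linear sums tends to zero. The expansion (9) still holds, because the variances of $\hat\Gamma$ and $\tilde\Gamma$ are those of IID data. So Lemma 3.7 gives $P(\sqrt n\hat\eta>c\sigma)\to\delta$ under $Y^{j,n}$.

*Step 2: the procedure does not react.* Condition on $\Pi$, and keep only the finitely many old and new survivors that meet $[0,2n]$. The other survivors do not affect the training data.

For finite $\mathcal S$, the law of $W^{\mathcal S}$ has density $\prod_{B\in\mathcal S}\lambda(W_B)$ relative to white noise. Here $W_B$ is the coefficient vector of the noise in $H_B$, and $\lambda=\nu_N/\gamma\ge1/2$. The likelihood ratio of the new noise to the old is therefore at most
$$2^{D}\prod_{B\text{ new}}\lambda(W_B),$$
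where $D$ counts the old survivors removed by new teeth.

The number of new combs meeting $[-n,3n]$ has a law not depending on $n$. Each of their teeth lies in a bounded expected number of old combs. So $D$ is tight. Under the new law, the $W_B$ in the product are IID with density $\nu_N$. The likelihood ratio is thus tight under the new joint law of $\Pi$ and the noise.

For any event $E$ and constant $C$,
$$P_{\rm new}(E)\le C\,P_{\rm old}(E)+P_{\rm new}(\text{ratio}>C).$$
Hence (1) also holds along $Y^{j,n}$. Together with Step 1, this shows that for all sufficiently large $n_{j+1}$, the miss probability under $Y^{j+1}$ at sample size $n_{j+1}$ is at least $\delta-1/(j+1)$.

*Step 3: later stages do not undo this.* Add to $\mathcal M_j$ any set of pairs with $m\ge m_0$, and let $m_0\to\infty$. By (4), with probability tending to one, no added tooth falls in an old comb meeting $[0,2n_j+p]$. By (3) and (5), the added combs change each $\xi_t$ by $o_P(1)$. Both estimates are uniform in the added set.

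The function $\psi$ has finitely many jumps and $\xi_t$ has a density. So we can take $n_{j+1}$ large enough that all later stages together change $Y_1,\dots,Y_{2n_j+p}$ with probability at most $1/j$.

The process built from $\bigcup_j\mathcal M_j$ then has miss probability at least $\delta-2/j$ at sample size $n_j$. ∎

**Remark 1.** The population risk $R=\hat w^T\Gamma\hat w$ satisfies $\sqrt n(R-\hat R)=-\sigma G_{n,1}+o_P(1)$. Under C1 and C2, the bound misses $R$ with limiting probability $\bar\Phi(\sqrt2z_\alpha)=\alpha^{2+o(1)}$. In our example, then, for small $\alpha$ the same bound is conservative for the risk and anti-conservative for the error the forecaster incurs next.

## 4 Discussion

The independence lemma of Lunde and Shalizi needs no mixing rate once the single-stretch limits are known. It cannot, however, be deduced from those limits, even with the help of ergodicity, a finite alphabet and independence of any fixed order. Without it, the union bound in Theorem 3.1(a) has the right exponent. Running the algorithm at a nominal level of order $\alpha^{2+o(1)}$ restores an asymptotic guarantee of $\alpha$, and no smaller exponent suffices.

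Two questions remain. We have not found the worst miss probability at a fixed level such as $\alpha=0.05$. We also do not know whether a single bounded process satisfying C1 and C2 attains the exponent $1/2$ exactly.

## Appendix: Implications for K-fold Cross-Validation

Lunde and Shalizi extend their lemma to $K$ folds using mixing. That extension is not a formal consequence of the case of fewer folds.

Build (11) with $k=K\ge2$ and $\mathcal M=\{m\ge1\}$. By Lemmas 3.5 and 3.7, the empirical processes of any $K-1$ consecutive equal folds are asymptotically independent. For $t_i=i$ and $y=(1,0,1,0,\dots)$, omitting any time strictly lowers the sum in the definition of $I_K$. So $I_K(y)<K/2$, the Brownian value. The $K$ increments of $X$ therefore do not have the Brownian joint law. Adding an independent Gaussian vector cannot restore that law, so the $K$ folds are asymptotically dependent.

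Contrasts between folds can lose more than a square root. Take $k=2$ and $K$ even, and let $A=\sum_{i\le K}(-1)^i(X_i-X_{i-1})$ compare the even folds with the odd ones. The infimum of $I_2$ over $\{A>1\}$ is $1/(2K^2)$: some increment must exceed $1/K$ in size, and increments $(-1)^i/K$ attain this value in the limit. Under independence, the critical value would be $\sqrt Kz_\alpha$. For the process of Theorem 3.3(b),
$$P(A>\sqrt Kz_\alpha)=\alpha^{1/K+o(1)}\qquad(\alpha\to0).$$
By Theorem 3.3(a), this exponent is the worst possible among processes that are Brownian to order 2.
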